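# A Constant Approximation for Single-Sink Buy-at-Bulk with Termination Charges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-sink buy-at-bulk network design, a cable is paid for by its length. We ask what happens if each cable also carries a fixed charge, depending on its type, for the equipment at its two ends. As usual, the graph is undirected, the same types are available everywhere, and a cable may be arbitrarily long. The known constant-factor algorithms rely on a selection of cable types that fails in this model. The algorithms for non-uniform buy-at-bulk apply, but their ratios grow with the instance. We give a deterministic polynomial-time constant approximation, for any number of cable types and with no assumed relation among capacities, prices and charges. The result holds for every link cost that is nondecreasing and concave in the length of the link and, separately, in its load. The constant is large: our bound is $2\cdot10^7$.

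## 1 Introduction

An optical cable carries nothing until a transceiver is attached to each of its ends. The price of the transceivers depends on the capacity of the cable, but not on its length. A designer may therefore run a cable past a site without stopping there, to save equipment. Loading and unloading a truck has the same effect on a freight network.

We model this as *Single-Sink Buy-at-Bulk with Termination charges* (SSBBT). The input is a connected undirected graph on $n$ nodes with positive edge lengths, a sink $r$, and sources $s\ne r$ with positive integer demands $d(s)$. There are $k$ cable types. Type $i$ has a capacity $\mu_i>0$, a price $\sigma_i\ge0$ per unit length, and a *termination charge* $\tau_i\ge0$, with $\sigma_i+\tau_i>0$. A cable may be laid along any path, at cost $\tau_i+\sigma_iL$ if the path has length $L$. Flow enters and leaves a cable only at its ends. We look for a cheapest set of cables that supports all the demands at once.

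When all $\tau_i$ vanish, this is the classical single-sink buy-at-bulk problem (SSBB). Guha, Meyerson, and Munagala [14] found its first constant approximation. The constant was lowered by Talwar [19] and by Gupta, Kumar, and Roughgarden [15], among others. Grandoni and Italiano [12] reached 24.92, and Grandoni and Rothvoß [13] reached 20.41.

Does a constant ratio survive termination charges? The analysis in [12] shows where the difficulty lies. It rests on a *cable selection rule*, which keeps a subsequence of types whose $\sigma_i$ grow geometrically and whose $\sigma_i/\mu_i$ shrink geometrically. Now take $\sigma_i=1$ and $\tau_i=\mu_i=K^i$, for a large integer $K$. The rule keeps only the first and last types. Yet a single source with demand $K^i$ at distance $K^i$ pays $2K^i$ with type $i$, and at least $K^{i+1}$ without it. The useful types depend on the lengths of the links, and so they vary from one region of the graph to another.

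We answer the question affirmatively, with a deterministic constant approximation for SSBBT. We obtain the same for every positive, polynomial-time computable link cost that is nondecreasing and separately concave in shortest-path length and in load. Our constant is far too large to compete with [12,13] when all $\tau_i=0$.

The algorithm replaces the global selection of cable types by a local one. For each source and each distance scale, it guesses the largest load that the optimum carries within that distance. Any guess yields a network, together with an itemized upper bound on its cost. If the bound is much larger than the optimum, its items show how to correct the guess.

**Related Work.** Up to a factor of two, SSBBT is a special case of the *cost-distance*, or non-uniform single-sink buy-at-bulk, problem. That problem has an $O(\log n)$ approximation [6,18]; see [10] for recent progress. It has no constant approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ [7]. We know of no earlier guarantee for SSBBT beyond those inherited from it. Constant ratios are known when link costs are proportional to length, even simultaneously for all concave functions of the load [11], and when sinks must be opened at a price [20]. For cost-distance with a single metric, a ratio of 2.05 is given in [9]. Our result also covers metric costs with delay measured in hops. For the related spanning tree problem with a hard bound on hops, see [1,17].

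We use several known ideas. Lemma 1 adapts the aggregation of demands on a tree [12,15,16]. Our skeletons are the priority trees of [5], and filtering by balls appears in [19]. Measuring a walk by its progress away from its start comes from orienteering [3]. The stopping-time argument of Section 3.1 is modelled on corona decompositions [8]. The correction of guesses is a round-or-cut scheme [4], implemented with multiplicative weights [2].

**Preliminaries.** Let $\ell(x,y)$ be the shortest-path distance, and let $B(x,t)$ be the set of nodes within distance $t$ of $x$. A *link* is any pair of distinct nodes. A *link cost* is a function $F(\ell,x)$ that is positive, nondecreasing and concave in each variable separately for $\ell,x>0$, and is zero if $\ell x=0$. We assume that it takes rational values on rational arguments and can be evaluated in polynomial time.

Concavity implies that $F(\ell,x)/\ell$ is nonincreasing in $\ell$, and that the cost per unit of flow
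$$h(\ell,x):=F(\ell,x)/x$$
is nonincreasing in $x$. In particular, $F$ is subadditive in each variable. A *walk* is any sequence of nodes $Q=(x_0,\dots,x_q)$ with $q\ge0$. We write $F(Q,m)=\sum_jF(\ell(x_{j-1},x_j),m)$, which is at least $F(\ell(x_0,x_q),m)$.

The *$F$-problem* is to route the demands to $r$ over links, where a link of length $\ell$ and load $x$ costs $F(\ell,x)$. Its optimum value is $OPT$. Any solution can be made a tree in polynomial time at no extra cost. Indeed, the cost is concave in the amount pushed around a cycle, so we can push until some link is empty. For SSBBT we take
$$F(\ell,x)=\min_i\,(\tau_i+\sigma_i\ell)(1+x/\mu_i)\qquad(\ell,x>0).\tag{1}$$

Let $D$ be the total demand, and call the elements of $M=\{1,2,4,\dots,2^{\lceil\log_2D\rceil}\}$ *sizes*. A *skeleton* $P$ is a tree of links rooted at $r$, in which each node $x\ne r$ has a size $m_P(x)\in M$. Sizes do not decrease towards the root, and $m_P(r)=\infty$. We set
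$$cost(P)=\sum_{x\in P\setminus\{r\}}F\big(\ell(x,\mathrm{parent}(x)),m_P(x)\big).$$

Fix an optimal tree with no empty links. Rounding up to a power of two the load that leaves each node gives a skeleton $P^*$. Let $H(s)$ be the sum of $h(\ell(x,\mathrm{parent}(x)),m_{P^*}(x))$ over the nodes $x\neq r$ on the path from $s$ to $r$. Then
$$cost(P^*)\le2\,OPT,\qquad \sum_sd(s)H(s)\le OPT.\tag{2}$$

Section 2 presents the algorithm and bounds its cost for an arbitrary guess. Section 3 gives the rule that selects the guess and proves the constant ratio.

## 2 The Algorithm

We first show how to turn a skeleton $P$ into a network. A *hop* from $x\in P\setminus\{r\}$ to any $y\in P$ has price $h(\ell(x,y),m_P(x))$. Let $\varphi(x)$ be the least total price of a sequence of hops from $x$ to $r$, with $\varphi(r)=0$.

**Lemma 1.** *Given a skeleton $P$ containing all the sources, one can find in polynomial time a solution of cost at most $2\,cost(P)+\sum_sd(s)\varphi(s)$.*

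*Proof.* For $x\ne r$, let $x'$ be the first node of size larger than $m_P(x)$ on a cheapest sequence of hops from $x$. The hops before $x'$ start at sizes at most $m_P(x)$. By subadditivity, $\varphi(x)=h(\ell(x,x'),m_P(x))+\varphi(x')$.

Process the nodes by increasing size, breaking ties by decreasing depth. Suppose that $x$ has size $m$ and holds $qm+b$ units, with $q$ an integer and $0\le b<m$. Send $qm$ units to $x'$ and $b$ units to the parent $y$ of $x$. Both nodes come later in the order, so all the flow reaches $r$.

Give each unit of flow the potential $\varphi$ of its current node. The first shipment costs at most $qm\,h(\ell(x,x'),m)$, which is exactly the potential that it loses. The second costs at most $F(\ell(x,y),m)$. It also gains at most that much potential, since $\varphi(y)\le h(\ell(x,y),m)+\varphi(x)$. The potential starts at $\sum_sd(s)\varphi(s)$ and ends at zero. □

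We now construct the skeleton. Let $\ell_{\min}$ be the smallest distance between two distinct nodes. The *scales* are $t_j=4^j\ell_{\min}/22$ for $j\ge0$. Let $\Pi$ be the set of pairs $(s,t)$ of a source and a scale with $2t<\ell(s,r)$. Both $|\Pi|$ and $|M|$ are polynomial in the input size.

A *guess* assigns a size $m(s,t)$ to each pair in $\Pi$. Put $\bar m(s,t)=\max_{t'\le t}m(s,t')$. Given a guess, the algorithm performs four steps.

**Request step.** Scan $\Pi$ by increasing scale, and within a scale by decreasing $\bar m$. A pair $(s,t)$ is skipped if an earlier request has its centre in $B(s,12t)$ and has either scale $t$ or size larger than $\bar m(s,t)$. Otherwise the pair becomes a *request* $u$, with centre $o_u=s$, scale $t_u=t$ and size $m_u=\bar m(s,t)$. Its *value* is $c_u=F(t_u,m_u)$, and its *zone* is $Z_u=B(o_u,6t_u)$. The following properties are immediate.

- **(R1)** Distinct requests of the same scale $t$ have centres more than $12t$ apart, and hence disjoint zones.
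- **(R2)** If $t_v<t_u$ and $\ell(o_u,o_v)\le12t_u$, then $m_v\le m_u$.
- **(R3)** For every $(s,t)\in\Pi$ there is a request $u$ with $\ell(s,o_u)\le12t$ such that either $t_u=t$ and $m_u\ge\bar m(s,t)$, or $t_u<t$ and $m_u>\bar m(s,t)$.

**Sponsoring step.** The *progress* of step $j$ of a walk $Q=(x_0,\dots,x_q)$ is
$$\delta_j=\max\Big\{0,\ \ell(x_0,x_j)-\max_{i<j}\ell(x_0,x_i)\Big\}.$$
The *gain* of $Q$ from a request $v$ is
$$g_v(Q)=c_v\,\mathbf 1[x_0\in Z_v]+\frac{c_v}{t_v}\sum_{j:\ x_{j-1},x_j\in Z_v}\delta_j .$$
Start with $W=\emptyset$ and scan the requests by increasing scale. If some walk $Q$ inside $Z_u$ satisfies
$$\sum_{v\in W,\ t_v<t_u}g_v(Q)\ \ge\ c_u+F(Q,m_u),\tag{3}$$
call $u$ *sponsored* and set $Q_u=Q$. Otherwise call $u$ *paying*, add it to $W$, and set $Q_u=(o_u)$.

**Building step.** Start with $P=\{r\}$. Scan the requests by decreasing size, breaking ties by decreasing scale. If $P$ meets $B(o_u,9t_u)$, do nothing. Otherwise *build* $u$: add a spanning tree of the walk $Q_u$, link its first node to the nearest old node of $P$, and give the new nodes size $m_u$.

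**Aggregation step.** Apply Lemma 1 to $P$, and turn the resulting flow into a tree.

Condition (3) can be tested in polynomial time. Fix $x_0$, and take as a state the current node together with the largest distance from $x_0$ reached so far. The cost and the gain of a step depend only on the state and the next node. A cycle of states makes no progress, so its cost minus its gain is nonnegative. A shortest-path computation therefore finds the best walk.

Two kinds of terms will bound the cost. The first are the values of the paying requests. For the second, fix a source $s$ whose scales in $\Pi$ are $t_0,\dots,t_{p-1}$, and define
$$\alpha_0=0,\qquad \alpha_j=\min_{i<j}\big\{\alpha_i+h(t_j,m(s,t_i))\big\}\quad(1\le j\le p).\tag{4}$$
This sequence is nondecreasing, because $h$ is nondecreasing in length. Put $a(s,t_j)=\alpha_{j+1}-\alpha_j\ge0$, and
$$\Gamma=\sum_{v\in W}c_v+\sum_{(s,t)\in\Pi}d(s)\,a(s,t).$$
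Requests of scale $t_0$ are always paying, so $\Gamma>0$.

**Lemma 2.** *For every guess, the algorithm returns a feasible tree of cost at most $2520\,\Gamma$.*

*Proof.* By the order of the building step, $P$ is a skeleton. After $u$ is scanned, $P$ has a node of size at least $m_u$ within $9t_u$ of $o_u$.

**a) The skeleton.** Suppose that $u$ is built. Then $\ell(o_u,r)>9t_u$, so $(o_u,4t_u)\in\Pi$. The request that (R3) gives for this pair is scanned before $u$. Hence $P$ already has a node within $48t_u+36t_u$ of $o_u$, and so within $90t_u$ of the first node of $Q_u$. Building $u$ thus costs at most $90c_u+F(Q_u,m_u)$. The paying requests cost at most $90\sum_{v\in W}c_v$ in total.

Next, $g_v(Q)\le13c_v$ for every walk $Q$. Indeed, the steps counted in $g_v(Q)$ advance the largest distance from $x_0$ across disjoint subintervals of $[\ell(x_0,o_v)-6t_v,\ \ell(x_0,o_v)+6t_v]$. For a sponsored $u$, let $S_u$ consist of the $v\in W$ with $t_v<t_u$ whose zones meet $Q_u$. By (3), building $u$ costs at most $90\cdot13\sum_{v\in S_u}c_v$.

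The sets $S_u$ of the built requests are disjoint. To see this, suppose that $u$ is built before $u'$ is scanned, and that $v\in S_u\cap S_{u'}$. A node of $Q_u$ is then within $12t_v\le3t_{u'}$ of a node of $Q_{u'}$, and so within $9t_{u'}$ of $o_{u'}$. Hence $u'$ is not built. Altogether,
$$cost(P)\le1260\sum_{v\in W}c_v .$$

**b) The hops.** Fix a source $s$. By (R3), for each $j<p$ there is a node $q_j\in P$ of size at least $m(s,t_j)$ within $21t_j$ of $s$. Since $21t_0<\ell_{\min}$, we have $q_0=s$, so $P$ contains every source. Let $q_p=r$, which is within $2t_p$ of $s$.

For $i<j$ we have $\ell(q_i,q_j)\le27t_j$. Following the minimizers in (4), and stopping on reaching $r$, gives
$$\varphi(s)\le27\alpha_p=27\sum_ta(s,t).$$
The claim now follows from Lemma 1. □

## 3 A Size-Selection Rule

For $(s,t)\in\Pi$, let $m^*(s,t)$ be the largest size of a node of $P^*$ in $B(s,t)$. This is the guess that we would like to make. We cannot compute it, but each kind of term in $\Gamma$ can be harmful for only one direction of error. The terms $a(s,t)$ are affordable wherever the guess is not too small. The values $c_v$ are affordable wherever it is not too large.

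**Lemma 3.** *For every guess and every source $s$,*
$$\sum_{t:\ m^*(s,t)\le m(s,t)}a(s,t)\le11\,H(s).$$

*Proof.* Call an index $j<p$ *good* if $m^*(s,t_j)\le m(s,t_j)$. Let $e_j$ be the first link on the path from $s$ to $r$ in $P^*$ that leaves $B(s,t_j)$. Group the indices into intervals on which $e_j$ is constant.

Consider a group containing a good index. Let $i$ be its smallest good index and $j$ its largest index. By (4), its good indices contribute at most
$$\alpha_{j+1}-\alpha_i\le h(4t_j,m(s,t_i)).$$
Take the portion of the path from $e_{j-1}$ to $e_j$, both included, or just $e_0$ if $j=0$. Its length is at least $3t_j/4$. Since $e_j=e_i$, all its links start in $B(s,t_i)$, and hence at nodes of size at most $m(s,t_i)$. Its contribution to $H(s)$ is therefore at least
$$h(3t_j/4,m(s,t_i))\ge\tfrac3{16}\,h(4t_j,m(s,t_i)).$$
Each link lies in the portions of at most two groups, and $32/3<11$. □

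Let $W^*$ consist of the paying requests $u$ for which $P^*$ has a node of size at least $m_u$ in $B(o_u,t_u)$. The next lemma is proved in Section 3.1.

**Lemma 4.** *For every guess, $\sum_{u\in W^*}c_u\le285\,cost(P^*)$.*

Each paying request $u$ has $m_u=m(o_u,t)$ for some scale $t\le t_u$. Assign $u$ to one such pair $(o_u,t)$. For $\pi=(s,t)\in\Pi$, let $Y_\pi$ be the total value assigned to $\pi$, and let $A_\pi=d(s)a(s,t)$. Then $\Gamma=\sum_\pi(A_\pi+Y_\pi)$. Define the *loss* of a size $\mu\in M$ at $\pi$ as
$$loss_\pi(\mu)=\frac{A_\pi\mathbf 1[\mu\le m(\pi)]+Y_\pi\mathbf 1[\mu\ge m(\pi)]}{\Gamma}\in[0,1].$$
If $m^*(\pi)\ge m(\pi)$, all the requests assigned to $\pi$ belong to $W^*$. Lemmas 3 and 4, together with (2), give
$$\sum_{\pi\in\Pi}loss_\pi(m^*(\pi))\le\frac{581\,OPT}{\Gamma}.\tag{5}$$
Thus an expensive guess gives a small loss to the correct sizes. This suggests the following rule.

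**Size-selection rule:** *For each pair $\pi$, start with weight 1 on every size. In each of $R=8|\Pi||M|$ rounds, let $m(\pi)$ be a weighted median of the sizes at $\pi$, and run the algorithm of Section 2. Then multiply the weight of each size $\mu$ at $\pi$ by $1-loss_\pi(\mu)/2$. Return the cheapest tree found.*

**Theorem 1.** *Let $F$ be a link cost as defined in Section 1: positive, nondecreasing and separately concave in length and load, and computable in polynomial time. With the size-selection rule, the algorithm of Section 2 is a deterministic polynomial-time $9\cdot10^6$ approximation for the $F$-problem.*

*Proof.* We use the multiplicative weights bound [2, Theorem 2.1] with parameter $1/2$. Suppose that $N$ options start with equal weights, receive losses in $[0,1]$, and are updated as in the rule. The bound says that the total expected loss under the normalized weights is at most $3/2$ times the total loss of any fixed option, plus $2\ln N$.

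Since $m(\pi)$ is a median, the events $\mu\le m(\pi)$ and $\mu\ge m(\pi)$ each have probability at least $1/2$. So in every round the expected losses, summed over the pairs, are at least $1/2$. Apply the bound at each pair $\pi$ with the fixed option $m^*(\pi)$, and add the results. If $\Gamma_{\min}$ is the least $\Gamma$ over all rounds, (5) gives
$$\frac R2\ \le\ \frac32\,R\,\frac{581\,OPT}{\Gamma_{\min}}+2|\Pi|\ln|M| .$$
The last term is at most $R/4$, so $\Gamma_{\min}\le3486\,OPT$. By Lemma 2, the tree returned costs at most $2520\cdot3486\,OPT<9\cdot10^6\,OPT$. There are polynomially many rounds, and all numbers have polynomial bit length. □

**Theorem 2.** *SSBBT has a deterministic polynomial-time $2\cdot10^7$ approximation. The solution sends each demand along a single sequence of links, and the ratio holds against an optimum that may split demands.*

*Proof.* The function (1) is a link cost, being a minimum of affine functions in each variable. Suppose that a cable of type $i$ has its ends at distance $\ell$ and carries $x\le\mu_i$ units. It costs at least $\tau_i+\sigma_i\ell\ge F(\ell,x)/2$. By subadditivity, the SSBBT optimum is at least $OPT/2$.

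Conversely, a link with load $x$ can be equipped with $\lceil x/\mu_i\rceil$ parallel cables of the type attaining the minimum in (1). This costs at most $F(\ell,x)$. Do so for each link of the tree given by Theorem 1. □

**Remark 1.** *Theorem 1 also applies to $F(\ell,x)=\ell+\lambda x$, for any $\lambda\ge0$. In any finite metric, it gives a constant approximation for the tree that minimizes its total length plus $\lambda$ times the demand-weighted number of links between the sources and the sink.*

### 3.1 Bounding the Paying Requests

It remains to prove Lemma 4. The sponsoring step rewards only progress. This keeps a walk from collecting the same value many times, but a path of $P^*$ may cross a zone while making little progress. In that case we restart the measurement inside the zone. We will show that the cost of all the restarts is bounded by a constant times the cost of the path.

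We first record a consequence of (3). If $U$ is a nonempty set of paying requests whose zones contain a common node $x$, then
$$\sum_{v\in U}c_v\le2\max_{v\in U}c_v.\tag{6}$$
Indeed, their scales are distinct by (R1). Let $z\in U$ have the largest scale. The one-node walk $(x)$ fails (3) for $z$, so the other values add up to less than $c_z$.

*Proof of Lemma 4.* Direct the links of $P^*$ towards $r$. Scan $W^*$ by decreasing scale. Call $u$ a *leader* if no link on the path of an earlier leader starts in $B(o_u,2t_u)$.

The *path* of a leader $u$ begins at a node of $P^*$ of size at least $m_u$ in $B(o_u,t_u)$. It follows $P^*$ up to the first node outside $B(o_u,2t_u)$, which exists because $\ell(o_u,r)>2t_u$. All its links start in $B(o_u,2t_u)$, so the paths of different leaders share no link.

Assign each non-leader $v$ to an earlier leader $u$ whose path has a link starting at a node $y_v\in B(o_v,2t_v)$. Then $\ell(o_u,o_v)\le4t_u$. Hence $t_v<t_u$ by (R1), and $m_v\le m_u$ by (R2).

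Fix a leader $u$ with path $Q$. Write
$$f(\ell)=F(\ell,m_u),\qquad C=F(Q,m_u).$$
The links of $Q$ contribute at least $C$ to $cost(P^*)$. So it suffices to show that $u$ and the requests assigned to it have total value at most $285\,C$. We have $c_u=f(t_u)\le C$, and $c_v\le f(t_v)$ for every assigned $v$.

For each assigned $v$, let $I_v$ be the subpath of $Q$ from $y_v$ to the first later node at distance more than $t_v$ from $y_v$. There are three cases.

**a) No such node exists.** The zones of all these requests contain the last node of $Q$. By (6), their total value is at most $2f(t_u)\le2C$.

**b) The last link $e$ of $I_v$ has length $\ell_e>t_v$.** Then $Z_v$ contains the start of $e$, and $c_v\le f(\ell_e)$. Applying (6) to each link separately bounds the total value by $2C$.

**c) The last link of $I_v$ has length at most $t_v$.** Then $I_v\subseteq B(y_v,2t_v)$. From now on we consider only these requests.

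*Nesting the subpaths.* In order of increasing scale, let $J_v$ be the union of $I_v$ and all the $J_w$ with $t_w<t_v$ that share a node with $I_v$. This is a subpath of $Q$. By induction, $J_v\subseteq B(y_v,4t_v)$, because each such $J_w$ has diameter at most $8t_w\le2t_v$. In particular $J_v\subseteq Z_v$, so subpaths of equal scale are disjoint by (R1).

If $t_w<t_v$, then $J_w$ is contained in $J_v$ or disjoint from it. This follows by induction on $t_v$. If $J_w$ meets $I_v$, it is contained in $J_v$ by definition. If it meets $J_v$ but not $I_v$, it meets some $J_{w'}$ with $t_{w'}<t_v$ that does meet $I_v$. These two subpaths are nested, and necessarily $J_w\subseteq J_{w'}\subseteq J_v$.

Say that $w$ is *below* $v$ if $t_w<t_v$ and $J_w\subseteq J_v$. This relation arranges the requests in a forest.

*Choosing the restarts.* We select *anchors* from the top down, starting with the roots of the forest. Given an anchor $z$, measure progress along the walk $J_z$. Call a request $v$ below $z$ *flat* if the steps of $J_v$ have total progress at most $t_v/4$. The maximal flat requests are the *children* of $z$, and they become anchors.

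A request below $z$ is *collected* by $z$ if it is neither a child of $z$ nor below one. Every request is an anchor or is collected by exactly one anchor.

Let $E_z$ be the set of links of $J_z$ that lie in no child's subpath, and let $C_z=\sum_{e\in E_z}f(\ell_e)$. The sets $E_z$ are disjoint, so $\sum_zC_z\le C$. Put $X=\sum_zf(t_z)$, where the sum is over all anchors.

*Bounding the anchors.* The walk $J_z$ contains two nodes more than $t_z$ apart, so its total progress exceeds $t_z/2$. The progress of a link is at most its length. Hence
$$\frac{t_z}2\le\sum_{e\in E_z}\min\{\ell_e,t_z\}+\frac14\sum_{v\text{ child of }z}t_v .$$
Multiply by $f(t_z)/t_z$, and use $a\,f(t_z)/t_z\le f(a)$ for $a\le t_z$:
$$\frac{f(t_z)}2\le C_z+\frac14\sum_{v\text{ child of }z}f(t_v).$$
Summing over the anchors gives $X/2\le C+X/4$, that is,
$$X\le4C.\tag{7}$$

*Bounding the collected requests.* Fix an anchor $z$, and let $x_0$ be the first node of $J_z$. Replace the subpath $J_v$ of each child $v$ by three of its nodes: the first, one farthest from $x_0$, and the last. The resulting walk $Q'$ starts at $x_0$ and lies in $Z_z$. Since $J_v$ has diameter at most $8t_v$ and $m_z\le m_u$,
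$$F(Q',m_z)\le C_z+16\sum_{v\text{ child of }z}f(t_v).$$

Let $w$ be collected by $z$. The subpath of each child is contained in $J_w$ or disjoint from it. So $J_w$ becomes a portion of $Q'$ inside $Z_w$, and the largest distance from $x_0$ reached so far is unchanged at both of its ends. Its total progress is therefore unchanged. As $w$ is not flat, $g_w(Q')>c_w/4$.

The anchor $z$ is paying, so $Q'$ fails (3) for $z$. This gives
$$\frac14\sum_{w\text{ collected by }z}c_w\le f(t_z)+C_z+16\sum_{v\text{ child of }z}f(t_v).$$
Sum over the anchors, and add their own values, which total at most $X$. By (7), the requests of case c) have total value at most
$$X+4(X+C+16X)=69X+4C\le280\,C .$$
Adding the leader and cases a) and b) gives $285\,C$. □
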